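# Gaussian Fits and Divergence Frontiers: A Sharp Bound for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence frontiers describe how a generative model trades precision against recall. In high dimensions they have to be approximated, and the cheapest approximation replaces the data and the model by Gaussians. Unlike quantization, this can make the model look worse than it is. We bound this effect for all log-concave distributions, independently of the dimension. If $s_1^2,\dots,s_d^2$ are the eigenvalues of the covariance ratio of two log-concave densities $p$ and $q$, we prove that
$$\int\sqrt{pq}\;\le\;\prod_{i=1}^d\Big(\frac{2\sqrt{s_i}}{1+s_i}\Big)^{1/2},$$
and that the exponent $1/2$ is optimal. Hence the covariance term of a Gaussian fit overstates the Bhattacharyya distance by a factor of at most $4$, which is also optimal. A version for every Rényi order in $(0,1)$ gives a damped Gaussian fit whose entire exclusive frontier is never pessimistic. The sharp thin-shell inequality is an infinitesimal case of our bound, and the proof also gives a dimension-free stability estimate for the Brunn–Minkowski inequality.

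## 1 INTRODUCTION

A generative model $Q$ can differ from its target $P$ by producing unrealistic samples or by missing realistic ones. Sajjadi et al. (2018) separated these failures with a precision-recall curve. Djolonga et al. (2020) showed that this curve is one of a family of Pareto frontiers of Rényi divergences, and asked how the frontiers should be approximated from samples.

They analyzed the biases of two approximations. Quantization always errs in favor of the model, so any defect that it reports at the population level is real. Its statistical cost grows with the number of cells (Liu et al., 2021), and the known rates for kernel estimators deteriorate with the dimension (Sykes et al., 2025). Fitting Gaussians needs only two moments and gives a frontier in closed form. However, Djolonga et al. (2020, Fig. 7) found that this frontier can be worse than the true one.

The Wasserstein distance has no such problem. By the inequality of Gelbrich (1990), passing to Gaussian fits can only decrease it, so the Fréchet inception distance (Heusel et al., 2017) is a lower bound on a true discrepancy. We seek the corresponding inequality for information divergences.

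Some restriction on the shape of the distributions is necessary. Take $P=N(0,I)$ and $Q=(1-\varepsilon)P+\varepsilon N(0,I/\varepsilon)$. Their total variation distance is at most $\varepsilon$, yet their Gaussian fits are nearly singular in high dimension. We therefore work with log-concave distributions, and later with piecewise log-concave ones. These may be skewed, have exponential tails, have dependent coordinates and have different supports.

**Contributions** (1) We bound the Rényi divergences of two log-concave distributions from below in terms of their covariances. The bound is sharp at order $1/2$, and at every order in $(0,1)$ when one covariance dominates the other. In all remaining cases it is within a factor $4/5$ of sharp. (2) We deduce that raising the covariance ratio to a fixed power removes the pessimistic bias of the Gaussian frontier. (3) We bound the bias of the ordinary Gaussian fit. (4) We obtain a stability estimate for the Brunn–Minkowski inequality. (5) We combine the bound with quantization and with finite samples.

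## 2 FRONTIERS AND GAUSSIAN FITS

Throughout, $P$ and $Q$ have densities $p,q$ on $\mathbb R^d$, means $m_P,m_Q$ and covariances $\Sigma_P,\Sigma_Q$. A density is log-concave if it equals $e^{-V}$ for a convex $V\colon\mathbb R^d\to(-\infty,\infty]$.

### 2.1 The Exclusive Frontier

**Definition 1** (after Djolonga et al., 2020). The exclusive region of $(P,Q)$ is
$$\mathcal R(P,Q)=\{(\pi,\rho)\in\mathbb R^2:\ D_{\rm KL}(R\|Q)\le\pi\text{ and }D_{\rm KL}(R\|P)\le\rho\text{ for some }R\}.$$
Its lower boundary is the exclusive frontier. A pair $(P',Q')$ is *optimistic* for $(P,Q)$ if $\mathcal R(P,Q)\subseteq\mathcal R(P',Q')$.

Here $\pi$ is the loss in precision and $\rho$ is the loss in recall. For $t\in(0,1)$ put
$$C_t(P,Q)=-\log\int p^tq^{1-t}=(1-t)D_t(P\|Q),$$
where $D_t$ is the Rényi divergence. The value $C_{1/2}$ is the Bhattacharyya distance. If $C_t$ is finite and $R_t\propto p^tq^{1-t}$, then for every $R$,
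$$tD_{\rm KL}(R\|P)+(1-t)D_{\rm KL}(R\|Q)=C_t(P,Q)+D_{\rm KL}(R\|R_t).\tag{1}$$
The numbers $C_t$ therefore give the supporting lines of the frontier.

### 2.2 Damped Fits

Let $s_1\le\dots\le s_d$ be the square roots of the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$, and let $S=\operatorname{diag}(s_i)$. Applying one invertible linear map to both distributions changes no divergence, and lets us assume that $\Sigma_P=I$ and $\Sigma_Q=S^2$. The model is too narrow in the directions with $s_i<1$ and too wide in those with $s_i>1$.

**Definition 2.** The Gaussian fit with damping $\gamma>0$ is the pair $\big(N(0,I),N(0,S^{2\gamma})\big)$.

For $\gamma=1$ this is the ordinary fit with the means removed. A direct computation gives
$$C_t\big(N(0,I),N(0,S)\big)=G_t(S):=\frac12\sum_{i=1}^d g_t(s_i),\qquad g_t(s):=\log(1-t+ts)-t\log s .$$
The function $x\mapsto g_t(e^x)$ is convex and attains its minimum value $0$ at $x=0$.

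## 3 BOUNDING THE FRONTIERS

Our main result compares the true divergences with those of the fit with damping $1/2$.

**Theorem 1.** *Let $P$ and $Q$ be log-concave on $\mathbb R^d$. For every $t\in(0,1)$,*
$$C_t(P,Q)\ \ge\ \frac{G_t(S)}{1+(t-\frac12)^2},\tag{2}$$
*and*
$$C_t(P,Q)\ \ge\ \max\Big\{\frac12\sum_{s_i<1}g_t(s_i),\ \frac12\sum_{s_i>1}g_t(s_i)\Big\}.\tag{3}$$
*In particular, $C_{1/2}(P,Q)\ge G_{1/2}(S)$ always, and $C_t(P,Q)\ge G_t(S)$ for all $t$ if $\Sigma_Q\preceq\Sigma_P$ or $\Sigma_Q\succeq\Sigma_P$.*

The case $t=1/2$ is the inequality in the abstract. The two sums in (3) measure under-dispersion and over-dispersion separately. Taking $R=Q$ in (1) and letting $t\to0$ also gives
$$D_{\rm KL}(Q\|P)\ge\frac25\sum_i(s_i-1-\log s_i),$$
with $1/2$ in place of $2/5$ when the covariances are ordered.

Section 4 outlines the argument, and Appendix A contains all proofs. The bound $G_t(S)$ is attained to leading order, uniformly in the dimension and for every pattern of covariance errors.

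**Proposition 1.** *For each $t\in(0,1)$ there are $c,\delta_0>0$ with the following property. For every $d$ and all $\Sigma_P,\Sigma_Q\succ0$ with $\delta:=\max_i|s_i-1|\le\delta_0$, some log-concave pair with these covariances satisfies $C_t(P,Q)\le(1+c\delta)\,G_t(S)$.*

*Proof sketch.* In each coordinate, pair an exponential distribution with a small Gaussian tilt of itself. ∎

We can now say how much damping makes a Gaussian frontier safe.

**Proposition 2.** *For every log-concave pair, the fit with damping $2/5$ is optimistic. If $\Sigma_Q\preceq\Sigma_P$ or $\Sigma_Q\succeq\Sigma_P$, so is the fit with damping $1/2$. Every damping $\gamma>1/2$ fails to be optimistic for some log-concave pair on $\mathbb R$.*

The damped frontier has a closed form (Djolonga et al., 2020, Prop. 4). Since $D_\alpha\ge D_{\rm KL}$ for $\alpha\ge1$, it also bounds the exclusive frontiers of all these orders. The order $\alpha=\infty$ corresponds to the curve of Sajjadi et al. (2018), on which every point obeys
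$$\text{precision}\cdot\text{recall}\ \le\ \prod_i\frac{2\sqrt{s_i}}{1+s_i}.$$

The theorem also controls the ordinary fits $\hat P=N(m_P,\Sigma_P)$ and $\hat Q=N(m_Q,\Sigma_Q)$. With $m=m_Q-m_P$, their Bhattacharyya distance is
$$C_{1/2}(\hat P,\hat Q)=G_{1/2}(S^2)+\tfrac14\,m^\top(\Sigma_P+\Sigma_Q)^{-1}m.\tag{4}$$

**Proposition 3.** *Let $P,Q$ be log-concave and let $C=C_{1/2}(P,Q)$. Then*
$$G_{1/2}(S^2)\le4C\qquad\text{and}\qquad C_{1/2}(\hat P,\hat Q)\le5C+6C^2 .$$
*The constant $4$ is optimal, and the quadratic growth in the second bound is necessary.*

Thus only the mean term of a Gaussian fit can exaggerate a discrepancy by an unbounded factor.

## 4 COUPLING THE TWO DISTRIBUTIONS

A divergence can be bounded below through the Jacobian of a transport map. The difficulty is to relate that Jacobian to the covariances, because contraction in some directions can cancel expansion in others. We use a coupling for which both relations can be controlled.

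Call a distribution *regular* if it has density $e^{-V}$ on a bounded open convex set $\Omega$, where $V\in C^\infty(\mathbb R^d)$ and $\nabla^2V\succeq\kappa I$ for some $\kappa>0$. By approximation it suffices to treat regular $P$ and $Q$. Let $P_1,P_2$ be their centered translates, with potentials $V_a$ and supports $\Omega_a$ for $a=1,2$. Fix weights $\lambda_1,\lambda_2>0$ with sum $1$.

**Proposition 4.** *There are smooth convex functions $\psi_1,\psi_2$ on $\mathbb R^d$, growing at least linearly at infinity, with the following properties.*

1. *With $\psi=\lambda_1\psi_1+\lambda_2\psi_2$, the measure $\nu=e^{-\psi(\xi)}d\xi$ is a probability measure.*
2. *Each $\nabla\psi_a$ is a diffeomorphism onto $\Omega_a$ that pushes $\nu$ forward to $P_a$.*
3. *Each Hessian $H_a=\nabla^2\psi_a$ is positive definite and bounded.*

From now on $\mathbb E$ denotes expectation under $\nu$, and
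$$H=\lambda_1H_1+\lambda_2H_2,\qquad K_a=\mathbb EH_a,\qquad K=\mathbb EH .$$
Let $\theta_1,\dots,\theta_d$ be the eigenvalues of the random matrix $H_1^{-1}H_2$. Let $k_1\le\dots\le k_d$ be those of $K_1^{-1}K_2$. We pass from the divergence to the $\theta_j$, then to the $k_i$, and finally to the $s_i$.

**Proposition 5.** $C_t(P,Q)\ge\mathbb E\sum_jg_t(\theta_j)$.

*Proof sketch.* Transport $\nu$ to $R_t$ as well. This induces maps from $P$ and from $Q$ to $R_t$, whose Jacobians bound the two divergences in (1). Then minimize pointwise over the unknown third Hessian. ∎

The passage to the $k_i$ rests on a second moment bound. For a single measure this bound is due to Chen and Klartag (2026) and Letwin (2026). Their result does not apply to $\psi$, because the law of $\nabla\psi$ is not known to be log-concave.

**Proposition 6.** *For every $B\succeq0$, we have $\mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}(BKBK)$.*

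*Proof sketch.* Differentiate the two Monge–Ampère equations separately. Each bounds the Dirichlet energy of $H_a$ in its own metric $H_a^{-1}$. The two bounds can be averaged because $(v,A)\mapsto v^\top A^{-1}v$ is jointly convex. The Brascamp–Lieb inequality for $\nu$ completes the estimate. ∎

This gives a Jensen inequality for the spectrum, which treats contracting and expanding directions together.

**Proposition 7.** *Let $w(\theta)=(\theta-1)/(\lambda_1+\lambda_2\theta)$. For every convex $\omega\colon(-1/\lambda_1,1/\lambda_2)\to[0,\infty)$,*
$$\sum_i\omega(w(k_i))^2\le2\,\mathbb E\sum_j\omega(w(\theta_j))^2 .$$

The matrices $K_a$ also depend on the unknown cross-covariance of the coupling. The next statement shows that this dependence can only move the $k_i$ away from $\lambda_1/\lambda_2$.

**Proposition 8.** *If $s_i\le\lambda_1/\lambda_2$, then $k_i\le s_i$. If $s_i\ge\lambda_1/\lambda_2$, then $k_i\ge s_i$.*

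For $t=\lambda_1=\lambda_2=1/2$, the function $\sqrt{g_t}$ is convex in the variable $w$. Propositions 5, 7 and 8 then give
$$C_{1/2}(P,Q)\ \ge\ \mathbb E\sum_jg_{1/2}(\theta_j)\ \ge\ \frac12\sum_ig_{1/2}(k_i)\ \ge\ G_{1/2}(S).$$
The other cases of Theorem 1 come from other choices of the weights and of $\omega$.

## 5 CONNECTIONS TO EARLIER WORK

**Thin-shell estimates.** Klartag and Lehec (2025) proved the thin-shell conjecture, and Chen and Klartag (2026) found its sharp form. Letwin (2026) proved that
$$\operatorname{Var}(X^\top AX)\le8\operatorname{tr}A^2\tag{5}$$
for every symmetric $A$ and every log-concave $X$ with mean $0$ and covariance $I$. These are the results closest to ours, and the third-derivative computation in Proposition 6 comes from the last two papers.

Inequality (5) is an infinitesimal case of Theorem 1. To see this, tilt a regular law of $X$ by $e^{\varepsilon x^\top Ax}$, and write $v=\operatorname{Var}(X^\top AX)$. To leading order, $C_{1/2}=\varepsilon^2v/8$. The covariance changes by a matrix $E$ with $\operatorname{tr}(AE)=\varepsilon v$, so $G_{1/2}=\operatorname{tr}E^2/64\ge\varepsilon^2v^2/(64\operatorname{tr}A^2)$. Comparing the two gives (5).

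Variance and concentration bounds for quadratic forms have been used to obtain small-ball estimates (Brazitikos and Milman, 2026) and to study the separation of log-concave measures (Boedihardjo and Xie, 2026). Testing with the natural quadratic statistic falls short of Theorem 1. For example, let $P$ be a product of centered exponentials and let $Q$ be its dilation by $2$. Every test that thresholds $|x|^2$ has total error at least $e^{-O(\sqrt d)}$, whereas Theorem 1 bounds the overlap by $e^{-\Omega(d)}$.

**Moment measures and transport.** For $P_1=P_2$, Proposition 4 is a case of the moment measure theorem (Berman and Berndtsson, 2013; Cordero-Erausquin and Klartag, 2015), whose variational proof we follow. Klartag (2014) studied the Hessian in the log-concave case, and Fathi (2019) identified it as a Stein kernel. The system for two measures is a weighted real form of the coupled Kähler–Einstein equations (Hultgren and Witt Nyström, 2019; Hultgren, 2019). Proposition 5 uses the transport argument of Cordero-Erausquin (2017). To our knowledge, the second moment bound for the coupled system and its use to compare two covariances are new.

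**Stability of the Brunn–Minkowski inequality.** Eldan and Klartag (2014) showed that convex bodies with a small Minkowski average have similar covariances. Our coupling gives an explicit inequality of this kind.

**Proposition 9.** *Let $\Omega_1,\Omega_2\subset\mathbb R^d$ be convex bodies, and define the $s_i$ from their uniform distributions. Then*
$$\varrho:=\frac{\operatorname{vol}\big(\frac12(\Omega_1+\Omega_2)\big)}{\sqrt{\operatorname{vol}(\Omega_1)\operatorname{vol}(\Omega_2)}}\ \ge\ \prod_i\Big(\frac{1+s_i}{2\sqrt{s_i}}\Big)^{1/2}.$$

For $\delta\in(0,1)$, it follows that at most $O(\delta^{-2}\log\varrho)$ indices satisfy $|s_i^2-1|\ge\delta$. Axis-parallel boxes show that this order is optimal. The corresponding bound of Eldan and Klartag (2014, Lemma 3.4) is an unspecified power of $\delta^{-1}\log(2\varrho)$.

## 6 PRACTICAL CONSIDERATIONS

**Feature spaces.** Divergences decrease under any feature map. So only the features need to be log-concave, and the resulting bounds hold for the original data as well. Log-concavity of learned features remains a modeling assumption, and the example in Section 1 shows that it cannot simply be dropped.

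**Combining with quantization.** Suppose that $\mathbb R^d$ is partitioned into cells, and that the restrictions of $P$ and $Q$ to each cell are log-concave. This allows many modes. Let $S_A$ be computed from the conditional covariances in the cell $A$. Applying (2) in each cell gives
$$C_t(P,Q)\ge-\log\sum_AP(A)^tQ(A)^{1-t}\exp\Big(-\frac{G_t(S_A)}{1+(t-\frac12)^2}\Big),$$
where the sum runs over the cells charged by both measures. Without the exponential factors, the right side is the value obtained by quantization. The covariances therefore tighten the quantized frontier and keep it optimistic.

**Finite samples.** Adamczak et al. (2011) proved the following, with universal constants $c,c'$. For $n\ge d$ independent log-concave vectors with mean $0$ and covariance $I$, the empirical second moment matrix is within $\varepsilon=c'\sqrt{d/n}$ of $I$ in operator norm, with probability at least $1-2e^{-c\sqrt d}$.

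Apply this to $n$ differences $(X-X')/\sqrt2$ of independent samples from each distribution. If $\varepsilon<1$, the empirical values $\hat s_i$ satisfy $|\log\hat s_i-\log s_i|\le\operatorname{artanh}\varepsilon$ for all $i$, with probability at least $1-4e^{-c\sqrt d}$. Now move each $\log\hat s_i$ toward zero by this amount, stopping at zero. On the same event, (2) and (3) hold for all $t$ with the shrunken values. A sample size linear in $d$ therefore suffices to certify covariance errors of constant relative size.

## 7 CONCLUSIONS

For log-concave distributions, the covariances force a lower bound on the whole exclusive frontier, with no dependence on the dimension. At order $1/2$ the bound is the Gaussian formula applied to the square root of the covariance ratio, and no larger power is valid. Like Gelbrich's inequality, the bound is one-sided, since equal covariances do not imply equal distributions.

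One constant remains undetermined. For $t\ne1/2$ and unordered covariances, we have not decided whether the denominator in (2) can be removed. The largest damping that is always optimistic lies in $[2/5,1/2]$, and we expect it to be $1/2$.

## A Proofs

Besides Brenier's theorem, the proof of Theorem 1 uses two published results.

**(R)** (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019.) Suppose that $\nu$ has a positive $C^{k,\beta}_{\rm loc}$ density on all of $\mathbb R^d$, with $k\ge0$ and $0<\beta<1$. Then the Brenier map from $\nu$ to a regular distribution on $\Omega$ is a $C^{k+1,\beta}_{\rm loc}$ diffeomorphism from $\mathbb R^d$ onto $\Omega$.

**(BL)** (Brascamp and Lieb, 1976.) If $\nu=e^{-\psi}d\xi$ is a probability measure with $\psi$ smooth and $\nabla^2\psi\succ0$, then every bounded smooth $f$ satisfies $\operatorname{Var}_\nu f\le\mathbb E[\nabla f^\top(\nabla^2\psi)^{-1}\nabla f]$.

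### Proof of Proposition 4

*Existence.* Call $(\psi_1,\psi_2)$ admissible if each $\psi_a$ is a finite convex function with all subgradients in $\overline\Omega_a$, and its Legendre transform $\psi_a^*$ is $P_a$-integrable. The support functions of the $\Omega_a$ form an admissible pair. We maximize
$$\Phi=\log\int e^{-\psi}-M,\qquad M=\sum_a\lambda_a\int\psi_a^*\,dP_a .$$
Since $\psi_a^*$ is finite on $\Omega_a$, which contains the origin, $\psi_a$ tends to infinity at infinity. The value of $\Phi$ is unchanged if we add a constant to either function. It is also unchanged if we translate both functions together, because the $P_a$ are centered. We may therefore assume that $\psi$ is minimal at $0$ and that $\psi_1(0)=\psi_2(0)=0$. Then $\psi\ge0$ and $\psi_a^*\ge0$.

Choose $r>0$ such that both $\Omega_a$ contain the ball of radius $2r$ about the origin. A convex function is at most its average over any ball centered at the given point, and the densities of the $P_a$ are bounded below on their supports. Hence $\psi_a^*(x)\le cM$ for $|x|\le r$, where $c$ depends only on the $P_a$ and the weights. It follows that
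$$\psi_a(\xi)\ge r|\xi|-cM.\tag{6}$$
Together with $\psi\ge0$, this gives $\Phi\le c'+d\log(1+M)-M$. So $M$ is bounded along a maximizing sequence.

The functions in that sequence are uniformly Lipschitz, so a subsequence converges locally uniformly. The limits again have subgradients in $\overline\Omega_a$. By (6), the integrals $\int e^{-\psi}$ converge. The Legendre transform of a limit is at most the lower limit of the Legendre transforms. By Fatou's lemma, the limit pair is admissible and maximizes $\Phi$. Add a constant so that $\nu$ has mass $1$.

Fix $a$ and a continuous function $f$ on $\overline\Omega_a$. Replace $\psi_a$ by
$$\psi_a^\varepsilon(\xi)=\max_{x\in\overline\Omega_a}\{x\cdot\xi-\psi_a^*(x)-\varepsilon f(x)\},$$
and write $\psi^\varepsilon$ for the new weighted sum. Since $(\psi_a^\varepsilon)^*\le\psi_a^*+\varepsilon f$ on $\overline\Omega_a$, the function
$$\varepsilon\mapsto\log\int e^{-\psi^\varepsilon}-\varepsilon\lambda_a\int f\,dP_a$$
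is maximal at $0$. We have $|\psi_a^\varepsilon-\psi_a|\le|\varepsilon|\sup|f|$. Wherever $\psi_a$ is differentiable, the maximizing $x$ at $\varepsilon=0$ is unique, so $\partial_\varepsilon\psi_a^\varepsilon|_{\varepsilon=0}=-f(\nabla\psi_a)$. Differentiating under the integral gives $\mathbb Ef(\nabla\psi_a)=\int f\,dP_a$. Thus $\nabla\psi_a$ is the Brenier map from $\nu$ to $P_a$.

*Smoothness.* The density $e^{-\psi}$ is positive and locally Lipschitz. Repeated use of (R) shows that both maps $\nabla\psi_a$ are smooth diffeomorphisms onto $\Omega_a$. In particular $H_a\succ0$, and the change of variables formula reads
$$\log\det H_a=V_a(\nabla\psi_a)-\psi.\tag{7}$$

*Bounded Hessians.* We adapt the second difference argument of Caffarelli (2000). Fix $h\ne0$ and write $\delta f(\xi)=f(\xi+h)+f(\xi-h)-2f(\xi)$. The number $b=\max_a\sup\delta\psi_a$ is finite because the $\psi_a$ are Lipschitz. Choose $a$ attaining the maximum.

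For $\varepsilon>0$, the function $\delta\psi_a-\varepsilon\psi_a$ has a maximizer $\xi_\varepsilon$, and $\delta\psi_a(\xi_\varepsilon)\to b$ as $\varepsilon\to0$. Put $x_\pm=\nabla\psi_a(\xi_\varepsilon\pm h)$. The optimality conditions are
$$x_++x_-=(2+\varepsilon)\nabla\psi_a(\xi_\varepsilon),\qquad H_a(\xi_\varepsilon+h)+H_a(\xi_\varepsilon-h)\preceq(2+\varepsilon)H_a(\xi_\varepsilon).$$
At $\xi_\varepsilon$, concavity of $\log\det$ therefore gives $\delta\log\det H_a\le d\varepsilon$. Strong convexity gives $\delta(V_a\circ\nabla\psi_a)\ge\frac\kappa4|x_+-x_-|^2-O(\varepsilon)$. Convexity of $\psi_a$ gives $\delta\psi_a\le|x_+-x_-|\,|h|$. By (7),
$$b\ \ge\ \delta\psi(\xi_\varepsilon)\ \ge\ \frac{\kappa\,(\delta\psi_a(\xi_\varepsilon))^2}{4|h|^2}-O(\varepsilon).$$
Letting $\varepsilon\to0$ yields $b\le4|h|^2/\kappa$. Letting $h\to0$ yields $H_1,H_2\preceq(4/\kappa)I$. ∎

### Proof of Proposition 5

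If the open supports of $P$ and $Q$ are disjoint, then $C_t=\infty$. Otherwise $R=R_t$ is regular on their intersection. Let $\nabla\chi$ be the Brenier map from $\nu$ to $R$. By (R) it is a smooth diffeomorphism, so $M=\nabla^2\chi\succ0$.

Write $p=e^{-V}$ on its support $\Omega$. The map $T=\nabla\chi\circ(m_P+\nabla\psi_1)^{-1}$ sends $\Omega$ into $\Omega$ and pushes $P$ forward to $R$. Its Jacobian is $MH_1^{-1}$, which has positive eigenvalues. By the change of variables formula, $\log\det\nabla T$ is bounded, and
$$D_{\rm KL}(R\|P)=\int\big[V(T)-V-\log\det\nabla T\big]\,dP\ \ge\ \int\big[\nabla V\cdot(T-x)-\log\det\nabla T\big]\,dP .$$

To integrate by parts, let $\ell$ be the gauge of $\Omega$ about an interior point. It is convex and Lipschitz, and $\Omega=\{\ell<1\}$. The cutoff $\eta=\min\{1,(1-\varepsilon-\ell)_+/\varepsilon\}$ has compact support in $\Omega$. Where $\nabla\eta\neq0$, convexity gives $\nabla\ell\cdot(T-x)\le\ell(T)-\ell(x)\le2\varepsilon$. Hence
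$$\int\eta\,\big[\nabla V\cdot(T-x)-\operatorname{div}T+d\big]\,dP=\int\nabla\eta\cdot(T-x)\,dP\ \ge\ -2P(\ell\ge1-2\varepsilon).$$
Let $\varepsilon\to0$ and apply Fatou's lemma to $\operatorname{div}T\ge0$. We obtain
$$D_{\rm KL}(R\|P)\ge\mathbb E\big[\operatorname{tr}(MH_1^{-1})-d-\log\det M+\log\det H_1\big].$$

The same bound holds for $Q$ with $H_2$. Put $A=tH_1^{-1}+(1-t)H_2^{-1}$, and note that $\operatorname{tr}(MA)-d-\log\det M\ge\log\det A$. By (1),
$$C_t(P,Q)\ge\mathbb E\big[\log\det A+t\log\det H_1+(1-t)\log\det H_2\big]=\mathbb E\sum_jg_t(\theta_j).\qquad∎$$

### Proof of Proposition 6

By continuity we may assume that $B\succ0$. The functions $\psi_a(B^{1/2}\xi)-\frac12\log\det B$ satisfy the conclusions of Proposition 4 for the images of the $P_a$ under $B^{1/2}$. Their Hessians are $B^{1/2}H_aB^{1/2}$. It therefore suffices to treat $B=I$.

Fix $a$, write $A=H_a$, and define
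$$\Gamma(f,g)=\nabla f^\top A^{-1}\nabla g,\qquad\Gamma(f)=\Gamma(f,f),\qquad Lf=\operatorname{tr}(A^{-1}\nabla^2f)-\nabla V_a(\nabla\psi_a)\cdot\nabla f .$$
By (7), $e^{-\psi}A^{-1}=e^{-V_a(\nabla\psi_a)}\operatorname{cof}A$. The cofactor matrix of a Hessian is divergence-free, so $Lf=e^\psi\operatorname{div}(e^{-\psi}A^{-1}\nabla f)$. Thus $\mathbb E[gLf]=-\mathbb E\Gamma(f,g)$ for smooth $f$ and compactly supported Lipschitz $g$.

*A pointwise inequality.* Differentiating (7) twice gives, entry by entry,
$$LA=U+A\,\nabla^2V_a(\nabla\psi_a)\,A-H,\qquad U_{ij}=\operatorname{tr}(A^{-1}\partial_iA\,A^{-1}\partial_jA).$$
Let $J_a=\sum_{i,j}\Gamma(A_{ij})$. At a given point, choose orthonormal coordinates in which $A=\operatorname{diag}(h_i)$. The tensor $\tau_{ijk}=\partial_{ijk}\psi_a$ is symmetric, so
$$\operatorname{tr}(AU)=\sum_{i,j,k}\frac{\tau_{ijk}^2}{h_k}\cdot\frac12\Big(\frac{h_i}{h_j}+\frac{h_j}{h_i}\Big)\ \ge\ \sum_{i,j,k}\frac{\tau_{ijk}^2}{h_k}=J_a .$$
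Let $F=\operatorname{tr}A^2$, which is bounded. Convexity of $V_a$ and the Cauchy–Schwarz inequality give
$$\tfrac12LF=J_a+\operatorname{tr}(A\,LA)\ge2J_a-\operatorname{tr}(AH),\qquad\Gamma(F)\le4FJ_a.\tag{8}$$

*Integration.* Let $\eta_n=\min\{1,(2-\psi_a/n)_+\}$. These functions have compact support and increase to $1$. Since $L\psi_a=d-\nabla V_a(\nabla\psi_a)\cdot\nabla\psi_a$ is bounded,
$$\mathbb E\Gamma(\eta_n)\le n^{-2}\,\mathbb E\big[\mathbf 1_{\{\psi_a<2n\}}\Gamma(\psi_a)\big]=n^{-2}\,\mathbb E\big[(2n-\psi_a)_+L\psi_a\big]=O(1/n).$$
Multiply the first inequality in (8) by $\eta_n^2$ and integrate. With $j_n=\mathbb E[\eta_n^2J_a]<\infty$, and since $\operatorname{tr}(AH)\ge0$,
$$2j_n-\mathbb E\operatorname{tr}(AH)\le-\mathbb E[\eta_n\Gamma(\eta_n,F)]\le2\big(j_n\cdot\sup F\cdot\mathbb E\Gamma(\eta_n)\big)^{1/2}.$$
Hence $j_n$ is bounded, and in the limit
$$2\,\mathbb EJ_a\le\mathbb E\operatorname{tr}(H_aH).\tag{9}$$

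*Averaging the two bounds.* The function $v^\top A^{-1}v=\sup_u(2u\cdot v-u^\top Au)$ is jointly convex in $(v,A)$. Therefore
$$\sum_{i,j}\nabla H_{ij}^\top H^{-1}\nabla H_{ij}\le\lambda_1J_1+\lambda_2J_2 .$$
Apply (BL) to every entry of $H$ and then use (9):
$$\mathbb E\operatorname{tr}H^2-\operatorname{tr}K^2\le\sum_a\lambda_a\mathbb EJ_a\le\frac12\sum_a\lambda_a\mathbb E\operatorname{tr}(H_aH)=\frac12\,\mathbb E\operatorname{tr}H^2 .$$
All terms are finite, so $\mathbb E\operatorname{tr}H^2\le2\operatorname{tr}K^2$. ∎

### Proof of Proposition 7

Let $N=H_2-H_1$. The eigenvalues of $W=H^{-1/2}NH^{-1/2}$ are the $w(\theta_j)$, and those of $K^{-1}\mathbb EN$ are the $w(k_i)$. These eigenvalues and the statement of Proposition 6 are unchanged when one fixed congruence is applied to all the matrices. So we may assume that $K=I$ and $\mathbb EN=\operatorname{diag}(w(k_i))$.

For each $i$, the functional $f\mapsto\mathbb E\,(H^{1/2}f(W)H^{1/2})_{ii}$ is integration against a probability measure with mean $w(k_i)$. By Jensen's inequality,
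$$b_i:=\omega(w(k_i))\le\mathbb E\,(H^{1/2}\omega(W)H^{1/2})_{ii}.$$
Put $B=\operatorname{diag}(b_i)\succeq0$. The Cauchy–Schwarz inequality and Proposition 6 give
$$\operatorname{tr}B^2\le\mathbb E\operatorname{tr}\big(H^{1/2}BH^{1/2}\,\omega(W)\big)\le\big(2\operatorname{tr}B^2\big)^{1/2}\big(\mathbb E\operatorname{tr}\omega(W)^2\big)^{1/2}.$$
This is the claim. ∎

### Proof of Proposition 8

Let $X_a=\nabla\psi_a$. The gradients and Hessians are bounded and $e^{-\psi}$ decays exponentially, so integration by parts gives $K_a=\mathbb E[X_a\nabla\psi^\top]$. With $Y=\mathbb E[X_1X_2^\top]$, this says that
$$K_1=\lambda_1\Sigma_P+\lambda_2Y,\qquad K_2=\lambda_1Y^\top+\lambda_2\Sigma_Q .$$
Since $K_1$ is symmetric, so is $Y$.

After a congruence, $\Sigma_P=I$ and $\Sigma_Q=S^2$. The joint covariance of $(X_1,X_2)$ is positive semidefinite, so $Y^2\preceq S^2$. The square root is operator monotone, and hence $Y\preceq(Y^2)^{1/2}\preceq S$. For every real $s$,
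$$K_2-sK_1=(S-sI)(\lambda_1I+\lambda_2S)+(\lambda_1-s\lambda_2)(Y-S).$$
Take $s=s_i$. If $s_i\le\lambda_1/\lambda_2$, both terms are negative semidefinite on the span of the first $i$ coordinates. The Courant–Fischer theorem then gives $k_i\le s_i$. If $s_i\ge\lambda_1/\lambda_2$, both terms are positive semidefinite on the span of the coordinates $i,\dots,d$, which gives $k_i\ge s_i$. ∎

### Proof of Theorem 1

*Reduction to regular distributions.* Convolve $P$ and $Q$ with $N(0,\varepsilon I)$. This does not increase $C_t$, and it makes both densities smooth, positive and log-concave. Then multiply both densities by $e^{-|x|^2/n}\mathbf 1_{\{|x|<n\}}$ and normalize. The resulting distributions are regular. As $n\to\infty$, their covariances and their value of $C_t$ converge to those of the convolved pair, by dominated convergence. The right sides of (2) and (3) are continuous in the covariances. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that it suffices to treat regular pairs.

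*A scalar computation.* The inverse of $w(\theta)$ is $\theta(w)=(1+\lambda_1w)/(1-\lambda_2w)$. Put $\varphi(w)=g_t(\theta(w))$. Differentiation gives
$$\varphi'(w)=\frac{t(1-t)\,w}{\Delta(w)},\qquad\Delta(w)=(1+\lambda_1w)(1-\lambda_2w)\big(1+(t-\lambda_2)w\big).$$
All three factors are positive on $(-1/\lambda_1,1/\lambda_2)$. Hence
$$\varphi(w)=\tfrac12t(1-t)\,w^2\,\iota(w),\qquad\iota(w)=\int_0^1\frac{2u\,du}{\Delta(uw)}.$$
The function $\iota$ is a mixture of log-convex functions, so it is log-convex, and $\sqrt\iota$ is convex. Moreover,
$$\iota(0)=1,\qquad\iota'(0)=-\tfrac23(1+t-3\lambda_2).$$
We use one elementary fact. If $f\ge0$ is convex and nondecreasing in $|w|$ on each side of $0$ separately, then $|w|f(w)$ is convex on the whole interval.

*Proof of (3).* Take $\lambda_2=1/3$. Then $\iota'(0)<0$, so $\iota$ is nondecreasing in $|w|$ on $w\le0$. Thus $\omega=\sqrt\varphi\,\mathbf 1_{\{w\le0\}}$ is convex. Since $\lambda_1/\lambda_2=2$, Proposition 8 gives $k_i\le s_i$ whenever $s_i<1$. By Propositions 5 and 7,
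$$C_t(P,Q)\ge\mathbb E\sum_jg_t(\theta_j)\ge\frac12\sum_{k_i<1}g_t(k_i)\ge\frac12\sum_{s_i<1}g_t(s_i).$$
For the other sum, take $\lambda_2=2/3$. Then $\iota'(0)>0$, so $\omega=\sqrt\varphi\,\mathbf 1_{\{w\ge0\}}$ is convex. Now $\lambda_1/\lambda_2=1/2$, so $k_i\ge s_i$ whenever $s_i>1$, and the same argument applies.

*Proof of (2).* Take $\lambda_1=\lambda_2=1/2$ and put $\beta=t-\frac12$. Then $\Delta(w)=(1-w^2/4)(1+\beta w)$ on $(-2,2)$. If $\beta w\le0$, then $\Delta\le1$. Otherwise $\Delta\le1+\beta w-w^2/4\le1+\beta^2$. Hence $\iota\ge1/(1+\beta^2)$.

Since $\iota\to\infty$ at both endpoints, it has a minimizer $w_0$. Let $\tilde\iota$ equal $\iota(w_0)$ between $0$ and $w_0$, and equal $\iota$ elsewhere. Between $0$ and $w_0$ we have $\iota\le1$, so
$$\frac{\iota}{1+\beta^2}\le\tilde\iota\le\iota .$$
On each side of $0$, the function $\sqrt{\tilde\iota}$ is convex and nondecreasing in $|w|$. Therefore $\omega(w)=|w|\big(\frac12t(1-t)\tilde\iota(w)\big)^{1/2}$ is convex, and $\varphi/(1+\beta^2)\le\omega^2\le\varphi$.

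Here $\lambda_1/\lambda_2=1$, so Proposition 8 gives $g_t(k_i)\ge g_t(s_i)$ for every $i$. By Proposition 7,
$$\mathbb E\sum_jg_t(\theta_j)\ge\frac{1}{2(1+\beta^2)}\sum_ig_t(k_i)\ge\frac{G_t(S)}{1+\beta^2}.\tag{10}$$
Proposition 5 completes the proof. ∎

### Proof of Proposition 1

Let $p(x)=e^{-x}$ on $(0,\infty)$ and let $u=(x-1)^2$. Under $p$, the variable $u$ has mean $1$ and variance $8$. For $\varepsilon\ge0$, put
$$\Lambda(\varepsilon)=\log\int e^{-\varepsilon u}p=-\varepsilon+4\varepsilon^2+O(\varepsilon^3).$$
The density $q=e^{-\varepsilon u-\Lambda(\varepsilon)}p$ is log-concave, and
$$C_t(P,Q)=(1-t)\Lambda(\varepsilon)-\Lambda((1-t)\varepsilon)=4t(1-t)\varepsilon^2+O(\varepsilon^3).$$
The mean of $q$ is $1+O(\varepsilon)$, so its variance is $-\Lambda'(\varepsilon)+O(\varepsilon^2)=1-8\varepsilon+O(\varepsilon^2)$. Thus $s=1-4\varepsilon+O(\varepsilon^2)$, and
$$\tfrac12g_t(s)=4t(1-t)\varepsilon^2+O(\varepsilon^3).$$

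By continuity, this proves the claim for $d=1$ and every $s$ slightly below $1$. For $s$ slightly above $1$, exchange the two densities and use $C_t(Q,P)=C_{1-t}(P,Q)$ and $g_t(1/s)=g_{1-t}(s)$. For $s=1$, take equal densities. Both $C_t$ and $G_t$ are additive over products. A product of these pairs, followed by a linear map, has the required covariances. ∎

### Proof of Proposition 2

For a Gaussian pair, the region $\mathcal R$ is convex because $D_{\rm KL}$ is convex. It is closed because the sublevel sets of $D_{\rm KL}$ in its first argument are weakly compact. It is also closed under increasing either coordinate. By (1), the region of the damped fit is therefore
$$\{(\pi,\rho)\in[0,\infty)^2:\ t\rho+(1-t)\pi\ge G_t(S^{2\gamma})\text{ for all }t\in(0,1)\}.$$
Applying (1) to $(P,Q)$ shows that the fit is optimistic if and only if $C_t(P,Q)\ge G_t(S^{2\gamma})$ for all $t$.

Convexity of $g_t(e^x)$ gives $G_t(S^{4/5})\le\frac45G_t(S)$, so (2) proves the first claim. The second claim follows from (3). For the third, note that $g_t(s^{2\gamma})/g_t(s)\to4\gamma^2$ as $s\to1$. If $\gamma>1/2$, this limit exceeds $1$, and Proposition 1 gives a counterexample. ∎

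### Proof of Proposition 3

We have $g_{1/2}(e^x)=\log\cosh(x/2)$ and $\cosh2y\le\cosh^4y$. Hence $G_{1/2}(S^2)\le4G_{1/2}(S)\le4C$. In dimension one, $G_{1/2}(S^2)/G_{1/2}(S)\to4$ as $s\to1$, so the constant is optimal by Proposition 1.

For the mean term in (4), assume that $m\ne0$ and $C<\infty$. Project onto the direction $(\Sigma_P+\Sigma_Q)^{-1}m$ and translate. This gives log-concave densities $p_0,q_0$ on $\mathbb R$, with means $0$ and $\mu>0$ and standard deviations $a$ and $b$. By data processing, $z:=\int\sqrt{p_0q_0}\ge e^{-C}$. With $u=\mu/(a+b)$, the mean term equals
$$\frac{\mu^2}{4(a^2+b^2)}\le\frac{u^2}{2}.$$

We bound $u$ in two ways. The first bound is due to Nishiyama (2020). By the Cauchy–Schwarz inequality,
$$\int x\sqrt{p_0q_0}=\int x\sqrt{p_0}\,(\sqrt{q_0}-z\sqrt{p_0})\le a\sqrt{1-z^2}.$$
In the same way, $\int(\mu-x)\sqrt{p_0q_0}\le b\sqrt{1-z^2}$. Adding the two gives $u^2\le z^{-2}-1\le e^{2C}-1$.

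For the second bound, a log-concave variable deviates from its mean by more than $u$ standard deviations with probability at most $e^{1-u}$ (Lovász and Vempala, 2007). Splitting the integral $z$ at the point $ua=\mu-ub$ gives $z\le2e^{(1-u)/2}$. Hence $u\le2C+2.39$.

Put $y=2C$. For $y\le3.5$ we have $e^y-1\le y+3y^2$, and for $y\ge3.5$ we have $(y+2.39)^2\le3y^2$. In both cases $u^2/2\le C+6C^2$, which proves the second inequality.

Finally, two standard exponential distributions shifted by $\mu$ have $C=\mu/2$, while their Gaussian fits are at distance $\mu^2/8$. So quadratic growth is necessary. ∎

### Proof of Proposition 9

Give the interior of $\Omega_a$ the density $p_a\propto e^{-\kappa|x|^2}$. Translate each body together with its measure so that the measure is centered, which does not change $\varrho$. Apply Proposition 4 with equal weights.

The map $\nabla\psi$ is injective, and its image lies in $\frac12(\Omega_1+\Omega_2)$. By (7),
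$$\operatorname{vol}\Big(\frac{\Omega_1+\Omega_2}2\Big)\ge\int\det H\,d\xi=\mathbb E\,\frac{\det H}{\big(p_1(\nabla\psi_1)\,p_2(\nabla\psi_2)\det H_1\det H_2\big)^{1/2}} .$$
We have $\det H/\sqrt{\det H_1\det H_2}=\exp\sum_jg_{1/2}(\theta_j)$. By Jensen's inequality and (10), the right side is at least
$$(\sup p_1\cdot\sup p_2)^{-1/2}\exp G_{1/2}(S_\kappa),$$
where $S_\kappa$ is defined from the covariances of $p_1$ and $p_2$. As $\kappa\to0$, we have $\sup p_a\to1/\operatorname{vol}(\Omega_a)$ and $S_\kappa\to S$, and the claim follows. ∎
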